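# Near-Optimal Lower Bounds for Deterministic Newton-Type and Parallel Methods for Lipschitz Monotone Equations and Convex Minimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This article asks how many iterations a deterministic method can save, in the worst case, by using derivatives and many evaluations per iteration to solve an unconstrained monotone Lipschitz equation in $\mathbb R^n$. A method may examine $Q$ points per round, and at each point it receives the value and all existing derivatives of the operator. Put $\ell=\ln(4nQ)$, let $L$ be the Lipschitz constant, and let $R$ bound the distance to a zero. For $T\le n/(128\ell)$, every such method has residual at least $LR/(4T)$ throughout its first $T$ rounds on some operator. A known derivative-free method attains this order with one evaluation per round. For $n\ge48\ell$ and $LR/\varepsilon\ge2^{26}n^4$, residual $\varepsilon$ requires at least of order $(n/\ell)\ln(LR/\varepsilon)$ rounds, which is optimal up to a factor $O(\ell)$. For Lipschitz convex minimization, the subgradient rate $T^{-1/2}$ is shown to be optimal among deterministic parallel methods for $T\le n/(24\ell)$. Earlier lower bounds for this rate stopped near $\sqrt n$ rounds. Consequently, the known randomized parallel acceleration cannot be derandomized.

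**INDEX TERMS** Derivative-free algorithm, monotone operator equations, Newton-type methods, parallel oracle complexity, lower bounds.

## I. INTRODUCTION

We study the cost of solving

$$G(v)=0,\qquad v\in\Omega, \tag{1}$$

where $\Omega\subseteq\mathbb R^n$ is closed and convex, and $G:\mathbb R^n\to\mathbb R^n$ is monotone and $L$-Lipschitz with a zero of norm at most $R$.

Abubakar *et al.* [1] solve (1) by combining a three-term Hestenes-Stiefel direction with the projection step of Solodov and Svaiter [2]. They discard the Jacobian to make each iteration cheap, and they assume no differentiability. This raises the question of what has been given up. Under the same assumptions, could a method that pays for Jacobians, or for many evaluations per iteration, guarantee far fewer iterations?

With one evaluation at a time, the residual can be reduced to $O(LR/T)$ in $T$ steps [3], [4], and this order is optimal in high dimension [3], [5]. The hard operators behind these bounds are affine. One Newton step solves them, so they do not answer the question. Jacobians and their approximations do improve the rate when the Jacobian is Lipschitz continuous [6]–[9], but that hypothesis is absent from [1].

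For convex minimization, Nemirovski [10] asked what can be gained from $Q$ simultaneous queries. On the cube he proved a lower bound of order $(n/\ln(2nQ))^{1/3}\ln(1/\varepsilon)$ rounds, against the sequential complexity $n\ln(1/\varepsilon)$. Balkanski and Singer [11] and Diakonikolas and Guzmán [12] obtained related bounds for randomized methods. Bubeck *et al.* [13] showed that polynomially many queries per round cannot improve the subgradient rate during the first $\widetilde O(\sqrt n)$ rounds. Beyond that range, randomized smoothing is faster [13], [14]. A nearly linear lower bound is known for exact submodular minimization [15], but its instances have exponentially small gaps. A parallel bound with full derivative information for highly smooth convex functions appears in [16]. To our knowledge, no nearly linear lower bound was known at polynomial accuracy, even for deterministic methods.

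We prove such bounds. Let $\ell=\ln(4nQ)$. Every deterministic method that examines $Q$ points per round, with all local information at each point, has the following worst-case errors during its first $T$ rounds.

1. For (1), the residual is at least $LR/(4T)$ if $T\le n/(128\ell)$ (Theorem 7).
2. For (1), the residual is at least $LR\,e^{-305\ell T/n}/(2^{13}n^2)$ for every $T$, provided $n\ge48\ell$ (Theorem 10).
3. For 1-Lipschitz convex functions with a minimizer in the unit ball, the objective error is at least $1/(256\sqrt T)$ if $2\le T\le n/(24\ell)$ (Theorem 13).

The first two bounds hold for every $\Omega$ containing the ball of radius $R$ about the origin. For $\Omega=\mathbb R^n$, they match sequential derivative-free methods up to logarithmic factors. In the range of item 1 they match up to an absolute constant.

Several ingredients come from earlier work. Resisting oracles built from maxima of linear functions go back to [10], [17]. Hiding unexplored directions behind a wall of supporting planes is the idea of [13]. Alternating two proximal oracles along a chain follows [18], and local smoothing follows [19]. The thinness of convex hulls of few points also underlies the deterministic volume bound of [20].

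Our contribution consists of two ways of building walls only at the points actually examined. The first uses convex hulls of earlier answers, so that errors are averaged rather than added. The second tilts each supporting plane, so that the loss per round is quadratic in the correlation with the hidden directions.

## II. RESISTING ALGORITHMS

This section fixes the model and describes two algorithms that construct hard problems while a method is running. The closed unit ball is $\mathbb B$, and $P_C$ is the projection onto a nonempty closed convex set $C$. Both $P_C$ and $2P_C-I$ are nonexpansive.

**Definition 1:** A *$Q$-method* works in rounds. In each round it chooses $Q$ points of $\mathbb R^n$, counted with repetition, and receives the germ of $G$ at each of them. Thus two operators give the same reply at $v$ exactly when they agree near $v$. The chosen points are an arbitrary deterministic function of the earlier replies and the parameters of the problem class. For minimization, the replies are germs of the objective.

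**Remark 2:** A germ determines the value, every derivative that exists, and the Clarke generalized Jacobian. A finite-difference Jacobian takes one round with $Q=n+1$. A backtracking search with at most $Q$ trial steps also takes one round. Memory and arithmetic are unrestricted. An output that has not been examined counts as one more round. If a method is undefined on some sequence of replies, we extend it arbitrarily.

Throughout, put

$$\ell:=\ln(4nQ),\qquad \delta:=\sqrt{8\ell/n}. \tag{2}$$

Both constructions use random orthonormal vectors $e_1,\dots,e_N$, with $N\le n/2$. Let $E_j$ be the span of $e_1,\dots,e_j$, let $E_0=\{0\}$, and let $\Pi_j$ be the orthogonal projection onto $E_j^\perp$. Given $E_{j-1}$, choose an orthonormal basis of $E_{j-1}^\perp$ by a fixed rule. Then $e_j$ is the sum of these basis vectors with independent uniform signs, divided by $\sqrt{n-j+1}$. The probability space is finite, so no measurability assumption on the method is needed.

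A *test* consists of a fixed index $s$, fixed numbers $c_{s+1},\dots,c_N$, and a vector $z$ determined by $e_1,\dots,e_s$. It is *passed* if

$$\Big|\sum_{j>s}c_j\langle e_j,z\rangle\Big|\le\delta\Big(\sum_{j>s}c_j^2\Big)^{1/2}\|\Pi_sz\|. \tag{3}$$

**Lemma 3:** For any list of at most $4(nQ)^2$ tests, some outcome passes them all.

*Proof:* For $j>s$, the inequalities $\cosh r\le e^{r^2/2}$, $n-j+1\ge n/2$ and $\|\Pi_{j-1}z\|\le\|\Pi_sz\|$ give

$$\mathbb E\big[\exp(\sigma c_j\langle e_j,z\rangle)\mid e_1,\dots,e_{j-1}\big]\le\exp\big(\sigma^2c_j^2\|\Pi_sz\|^2/n\big)$$

for every real $\sigma$. Condition on $e_1,\dots,e_s$, iterate this bound, and apply Markov's inequality with the optimal $\sigma$. A test then fails with probability at most $2e^{-n\delta^2/4}=1/(8n^2Q^2)$. Hence the probability that some test fails is at most $1/2$. ■

The first construction maintains two polyhedra, one at odd stages and one at even stages. For a horizon $T\le n/4$, set

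$$N:=2T,\qquad \eta:=\frac1{16N^2},\qquad a_s:=\frac{e_1+\dots+e_s}{\sqrt N}.$$

*Stage $s$* takes $Q$ input points, a polyhedron $C_{s-2}$ and a finite set $S_{s-2}$ of earlier answers. It forms the compact convex set

$$K_s:=\operatorname{conv}\Big(S_{s-2}\cup\big(a_s+\delta(\mathbb B\cap E_s^\perp)\big)\Big)+\eta\mathbb B. \tag{4}$$

For each input $x$, it computes

$$p_s(x):=P_{K_s\cap C_{s-2}}(x),\qquad x-p_s(x)=\nu+\nu', \tag{5}$$

where $\nu$ and $\nu'$ belong to the normal cones at $p_s(x)$ of $K_s$ and $C_{s-2}$, respectively. It then sets

$$H_s(x):=\{y:\langle\nu,y-p_s(x)\rangle\le0\}.$$

Finally, $C_s$ is the intersection of $C_{s-2}$ with the $Q$ sets $H_s(x)$, and $S_s$ is $S_{s-2}$ together with the $Q$ points $p_s(x)$. All choices are made by fixed rules depending only on $e_1,\dots,e_s$.

**Algorithm 1**

**Step 0.** Set $C_{-1}=C_0=\mathbb R^n$, $S_{-1}=S_0=\emptyset$ and $t:=1$.

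**Step 1.** Receive the $Q$ points $v$ of round $t$, and run stage $2t-1$ on them.

**Step 2.** Run stage $2t$ on the points $2p_{2t-1}(v)-v$.

**Step 3.** Reply with the germs of

$$G_t:=P_{C_{2t-1}}-P_{C_{2t}}\circ(2P_{C_{2t-1}}-I). \tag{6}$$

**Step 4.** If $t=T$, return $G:=G_T$. Otherwise increase $t$ by one and go to **Step 1**.

The operator (6) is the residual of the Douglas-Rachford map [21].

**Remark 4:** Every stage is well defined, for every outcome of the random signs. Suppose $S_{s-2}\subseteq C_{s-2}$. For $s\ge3$, the nonempty set $S_{s-2}$ lies in the interior of $K_s$. For $s\le2$, we have $C_{s-2}=\mathbb R^n$. In both cases the interior of $K_s$ meets $C_{s-2}$, so the sum rule for normal cones [22] gives the splitting in (5). Moreover,

$$K_s\subseteq H_s(x),\qquad S_s\subseteq K_s\cap C_{s-2}\subseteq C_s, \tag{7}$$

which continues the induction.

The second construction attaches a linear function to each examined point.

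**Algorithm 2**

**Step 0.** Given $1\le N\le n/2$ and a real number $m$ with $2\le m\le n/(24\ell)$, set $\theta:=\sqrt{1-1/m}$, $\omega:=\delta\sqrt{m-1}$ and $t:=1$.

**Step 1.** Receive the $Q$ points $x$ of round $t$. For each of them let $u_x:=\Pi_{t-1}x/\|\Pi_{t-1}x\|$, with $u_x:=0$ if $\Pi_{t-1}x=0$.

**Step 2.** For each $x$, define

$$g_x:=e_t-\langle e_t,u_x\rangle u_x+\omega u_x,\qquad \lambda_x(y):=\tfrac12\theta^{t-1}\langle g_x,y\rangle. \tag{8}$$

**Step 3.** If $t=N$, stop. Otherwise increase $t$ by one and go to **Step 1**.

In (8), the term $\omega u_x$ is the wall and $-\langle e_t,u_x\rangle u_x$ is the tilt.

## III. COMPLEXITY ANALYSIS

Let $\mathcal G(L,R)$ be the class of operators $G:\mathbb R^n\to\mathbb R^n$ satisfying the following assumptions.

(*A*1) $\langle G(v)-G(y),v-y\rangle\ge0$ for all $v,y$.

(*A*2) $\|G(v)-G(y)\|\le L\|v-y\|$ for all $v,y$.

(*A*3) $G$ has a zero in $R\mathbb B$.

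The substitution $G\mapsto LR\,G(\cdot/R)$ reduces every statement about this class to $L=R=1$.

**Lemma 5:** The operator $G$ returned by Algorithm 1 is monotone, 1-Lipschitz and piecewise affine. If $v$ is a point of round $t$, then $G=G_t$ on $v+\eta\mathbb B$, and $G(v)=p-q$ for some $p\in S_{2t-1}$ and $q\in S_{2t}$.

*Proof:* We have $G=(I-U)/2$, where $U=(2P_{C_N}-I)\circ(2P_{C_{N-1}}-I)$ is nonexpansive. Hence $G$ is monotone and 1-Lipschitz. It is piecewise affine because projections onto polyhedra are.

Let $x$ be an input of stage $s$, and put $p=p_s(x)$. By (7), $p\in C_s$. For $y\in C_s$, both $\langle\nu,y-p\rangle$ and $\langle\nu',y-p\rangle$ are nonpositive. Therefore $P_{C_s}(x)=p$.

If $\|x'-x\|\le\eta$, then $P_{C_s}(x')\in p+\eta\mathbb B$. By (4) and (7), this ball lies in every half-space added at a later stage of the same parity. Thus $P_{C_s}(x')$ belongs to the final polyhedron of that parity, and it is also the projection of $x'$ onto that polyhedron.

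Apply this first to stage $2t-1$ and then to stage $2t$, using that $2P_{C_{2t-1}}-I$ is nonexpansive. Both remaining claims follow. ■

**Lemma 6:** Let $T\le n/(128\ell)$, and suppose the points of round $t$ are determined by $e_1,\dots,e_{2t-2}$. For some outcome, $G$ vanishes on $a_N+\eta\mathbb B$ and $\|G(v)\|\ge5/(8N)$ at every examined point $v$.

*Proof:* By (4), each answer of stage $s$ can be written, by a fixed rule, as

$$p_s(x)=(1-\beta)\bar p+\beta(a_s+z)+w. \tag{9}$$

Here $\beta\in[0,1]$, $\bar p\in\operatorname{conv}S_{s-2}$, $z\in E_s^\perp$, $\|z\|\le\delta$ and $\|w\|\le\eta$. For $s\le2$ we take $\beta=1$ and omit $\bar p$.

The vectors $\nu$ in (5) and $z$ in (9) are determined by $e_1,\dots,e_s$. Test each $\nu$ with $c_j=N^{-1/2}$, and each $z$ with $c_j=(-1)^j$. There are $2NQ\le nQ$ tests. By Lemma 3, we may fix an outcome that passes them all.

Since $H_s(x)$ contains $a_s+\delta(\mathbb B\cap E_s^\perp)+\eta\mathbb B$,

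$$\langle\nu,a_s-p_s(x)\rangle+\delta\|\Pi_s\nu\|+\eta\|\nu\|\le0.$$

The test of $\nu$ gives $\langle\nu,a_N-a_s\rangle\le\delta\|\Pi_s\nu\|$. Hence $a_N+\eta\mathbb B$ lies in every $H_s(x)$, and so in $C_{N-1}\cap C_N$. By (6), $G$ vanishes on this intersection.

Now put $h:=\sum_{j=1}^N(-1)^je_j$, so that $\|h\|=\sqrt N$. Then

$$\langle h,a_s\rangle=\begin{cases}-N^{-1/2},&s\text{ odd},\\ 0,&s\text{ even}.\end{cases}$$

The test of $z$ gives $|\langle h,z\rangle|\le\delta^2\sqrt N$. Because (9) is a convex combination plus a vector of norm at most $\eta$, induction on $s$ yields

$$|\langle h,p-a_s\rangle|\le\sqrt N(\delta^2+s\eta)\qquad(p\in S_s). \tag{10}$$

Write $G(v)=p-q$ as in Lemma 5. By (10),

$$\|G(v)\|\ge\frac{\langle h,q-p\rangle}{\sqrt N}\ge\frac1N-2\delta^2-2N\eta.$$

The bound on $T$ means $\delta^2\le1/(8N)$, so the right side is at least $5/(8N)$. ■

**Theorem 7:** Let $1\le T\le n/(128\ell)$. For every $Q$-method there is $G\in\mathcal G(L,R)$ such that every point $v$ of the first $T$ rounds satisfies

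$$\|G(v)\|\ge\frac{LR}{4T}. \tag{11}$$

The operator can be chosen piecewise affine, or alternatively of class $C^\infty$.

*Proof:* Run the method against Algorithm 1. The replies before round $t$ depend only on $e_1,\dots,e_{2t-2}$, so Lemma 6 applies. For the outcome it provides, $G\in\mathcal G(1,1)$ because $\|a_N\|=1$.

By Lemma 5, all replies are germs of this one operator. Since the method is deterministic, it chooses the same points when it is run on $G$. This proves (11).

For the smooth version, fix a $C^\infty$ probability density $\psi$ supported in $(\eta/2)\mathbb B$, and reply with the germs of the convolution $G_t*\psi$. Lemmas 5 and 6 still apply, and they show that these replies are germs of $G*\psi$. This operator is smooth, monotone and 1-Lipschitz, and it vanishes at $a_N$. It differs from $G$ by at most $\eta/2$, and $5/(8N)-\eta/2\ge1/(2N)$. ■

We turn to longer horizons, for which Algorithm 2 is used.

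**Lemma 8:** In Algorithm 2, suppose the points of round $t$ are determined by $e_1,\dots,e_{t-1}$. Put

$$\Delta:=\frac{4^{-N/m}}{4\sqrt m}.$$

For some outcome there is $v^\dagger\in\mathbb B$ such that the following hold for all examined points.

(a) $\lambda_x$ is 1-Lipschitz and $\lambda_x(x)\ge0$.

(b) If $x'$ belongs to an earlier round than $x$, then $\lambda_x(x')\le\lambda_{x'}(x')$.

(c) $\lambda_x(v^\dagger)\le-\Delta$.

*Proof:* Note that $\delta^2m\le1/3$. Set

$$\rho_j:=\frac{\theta^{j-1}}{\sqrt m},\qquad v^\dagger:=-\sum_{j=1}^N\rho_je_j.$$

Then $\sum_{j\ge t}\rho_j^2\le m\rho_t^2$, and in particular $\|v^\dagger\|\le1$.

For $x$ in round $t$ and $x'$ in an earlier round, write

$$\Pi_{t-1}x'=\beta u_x+w,\qquad \beta:=\langle u_x,x'\rangle.$$

The vectors $u_x$ and $w$ are determined by $e_1,\dots,e_{t-1}$. Lemma 3, applied to at most $(NQ)^2+2NQ$ tests, gives an outcome for which always

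$$|\langle e_t,w\rangle|\le\delta\|w\|,\qquad |\langle e_t,u_x\rangle|\le\delta,\qquad |\langle u_x,v^\dagger\rangle|\le\delta\sqrt m\,\rho_t. \tag{12}$$

From (8), $\|g_x\|^2\le1+\omega^2\le4/3$ and

$$\lambda_x(x)=\tfrac12\theta^{t-1}\omega\|\Pi_{t-1}x\|. \tag{13}$$

This proves (a).

Let $x'$ belong to round $s<t$. The tilt cancels the term $\beta\langle e_t,u_x\rangle$ in $\langle g_x,x'\rangle$. By (12) and the Cauchy-Schwarz inequality,

$$\langle g_x,x'\rangle=\langle e_t,w\rangle+\omega\beta\le\sqrt{\delta^2+\omega^2}\,\|\Pi_{t-1}x'\|=\frac\omega\theta\|\Pi_{t-1}x'\|.$$

Since $\theta^{t-2}\le\theta^{s-1}$ and $\|\Pi_{t-1}x'\|\le\|\Pi_{s-1}x'\|$, comparison with (13) proves (b).

Finally, $\omega+\delta\le\delta\sqrt{2m}$, so (12) gives

$$\langle g_x,v^\dagger\rangle=-\rho_t+(\omega-\langle e_t,u_x\rangle)\langle u_x,v^\dagger\rangle\le-\rho_t(1-\sqrt2\,\delta^2m)\le-\frac{\rho_t}2.$$

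Thus $\lambda_x(v^\dagger)\le-\theta^{2t-2}/(4\sqrt m)$. Claim (c) follows from $(1-1/m)^m\ge1/4$. ■

The next lemma repeats this construction at decreasing scales and smooths the result.

**Lemma 9:** Let $m$, $N$ and $\Delta$ be as in Lemma 8, and let $K\ge1$ be an integer. Put $\xi:=\Delta/32$ and $\Gamma:=\frac12\Delta\xi^{2K-2}$. For every $Q$-method for minimization, there is a differentiable convex 1-Lipschitz function $F$ on $\mathbb R^n$ with a minimizer in $\mathbb B$ and a $(32KN/\Gamma)$-Lipschitz gradient, such that

$$F(v)-\min F\ge\frac\Gamma8,\qquad \|\nabla F(v)\|\ge\frac\Gamma{32} \tag{14}$$

at every point $v$ of the first $KN$ rounds.

*Proof:* We work with the doubled points $x=2v$. Put

$$\gamma:=\frac\Gamma{2KN},\quad \tau:=\frac\gamma{16},\quad r_k:=\xi^{k-1},\quad b_1:=0,\quad b_{k+1}:=b_k-\frac{\Delta r_k^2}4,\quad y_0:=0.$$

*Construction.* Divide the rounds into $K$ phases of length $N$. In phase $k$, run Algorithm 2 with fresh directions on the points $x-y_{k-1}$. Write $\lambda_x$ for the linear function produced for $x-y_{k-1}$, and define

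$$\varphi_x(y):=b_k+r_k\max\big\{\lambda_x(y-y_{k-1}),\ 2\|y-y_{k-1}\|-4r_k\big\}.$$

Let $t(x)\in\{1,\dots,KN\}$ be the round of $x$, and set

$$f_t:=\max_{t(x)\le t}\big(\varphi_x-t(x)\gamma\big),\qquad f_t^\tau(y):=\min_z\Big\{f_t(z)+\frac{\|z-y\|^2}{2\tau}\Big\}.$$

In round $t$, reply with the germs of $v\mapsto f_t^\tau(2v)/4$. Once the earlier phases are fixed, Lemma 8 applies to phase $k$. Fix the outcome and the vector $v_k^\dagger$ that it provides, and put $y_k:=y_{k-1}+r_kv_k^\dagger$.

Let $f:=f_{KN}$. All the functions $\varphi_x$ and $f_t$ are convex and 2-Lipschitz.

*Later pieces are inactive at earlier points.* Let $x$ belong to phase $k$, and put $d=\|x-y_{k-1}\|$. By Lemma 8(a),

$$\varphi_x(x)\ge b_k+r_k\max\{0,2d-4r_k\}\ge b_K. \tag{15}$$

We claim that $\varphi_{x'}(x)\le\varphi_x(x)$ whenever $t(x')>t(x)$. Within one phase this follows from Lemma 8(b). If $x'$ belongs to a phase $k'>k$, then $\|y_{k'-1}-y_{k-1}\|\le2r_k$, and so

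$$\varphi_{x'}(x)\le b_k-\frac{\Delta r_k^2}4+2\xi r_k(d+2r_k)=b_k+\xi r_k(2d-4r_k).$$

The claim now follows from (15).

Because of the offsets, every later piece is at most $f_{t(x)}(x)-\gamma$ at $x$. The Lipschitz bounds then give

$$f=f_{t(x)}\quad\text{on }x+(\gamma/4)\mathbb B. \tag{16}$$

*The minimum is low.* We have $\|y_K-y_k\|\le2\xi r_k=\Delta r_k/16$. For $x$ in phase $k$, Lemma 8(c) therefore gives

$$\lambda_x(y_K-y_{k-1})\le-\tfrac{15}{16}\Delta r_k.$$

Also $2\|y_K-y_{k-1}\|-4r_k\le-r_k$, and $b_k-b_K\le\frac7{16}\Delta r_k^2$. Hence $\varphi_x(y_K)\le b_K-\Delta r_k^2/2\le b_K-\Gamma$. Together with (15), this shows that

$$\min f\le b_K-\Gamma-\gamma,\qquad f(x)\ge b_K-\Gamma/2 \tag{17}$$

at every examined point $x$. Any piece from the first round gives $f(y)\ge2\|y\|-4-\gamma$. Since $b_K\le0$, the minimum of $f$ is attained in $2\mathbb B$.

*Smoothing.* We use standard properties of the Moreau envelope of a convex 2-Lipschitz function [22]. The envelope $f^\tau$ is convex and 2-Lipschitz, and its gradient is $1/\tau$-Lipschitz. It has the same minimizers and minimum as $f$, and $f^\tau\ge f-2\tau$. The minimum defining $f^\tau(y)$ is attained within $2\tau=\gamma/8$ of $y$. The same statements hold for each $f_t$.

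By (16), $f^\tau=f^\tau_{t(x)}$ on $x+(\gamma/8)\mathbb B$. Thus all replies are germs of $F(v):=f^\tau(2v)/4$, and the method chooses the same points when it is run on $F$.

By (17), $f^\tau(x)-\min f\ge\Gamma/2$ at every examined point. Convexity gives

$$\|\nabla f^\tau(x)\|\ge\frac{f^\tau(x)-\min f}{\|x\|+2}.$$

For $\|x\|\le6$, the right side is at least $\Gamma/16$. For $\|x\|>6$, its numerator is at least $2\|x\|-4-\gamma/8$, so the quotient exceeds $1/2$. Rescaling gives (14) and the stated properties of $F$. ■

**Theorem 10:** Let $n\ge48\ell$ and $T\ge1$. For every $Q$-method there is a gradient operator $G\in\mathcal G(L,R)$ such that every point $v$ of the first $T$ rounds satisfies

$$\|G(v)\|\ge\frac{LR}{2^{13}n^2}\exp\Big(-\frac{305\,\ell T}n\Big). \tag{18}$$

*Proof:* Take $m=n/(24\ell)$. We choose $K$ and $N$ so that

$$T\le KN\le2T,\qquad \Gamma\ge\frac{e^{-152\ell T/n}}{2\sqrt n}. \tag{19}$$

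If $T\le n/2$, take $K=1$ and $N=T$. Then $\Gamma=4^{-T/m}/(8\sqrt m)$, which satisfies (19).

Otherwise take $N=\lfloor n/2\rfloor$ and $K=\lceil T/N\rceil$. Since $N/m\le12\ell$ and $128\sqrt m\le e^{2\ell}$, we have $\xi\ge e^{-19\ell}$. Since $N\ge n/3$, we have $2K-1\le8T/n$. Hence $\Gamma\ge\xi^{2K-1}\ge e^{-152\ell T/n}$, and (19) holds again.

The germ of $F$ determines the germ of $G:=\Gamma\,\nabla F/(32KN)$. A method for equations therefore acts as a method for minimization, and Lemma 9 applies. It gives $G\in\mathcal G(1,1)$ with

$$\|G(v)\|\ge\frac{\Gamma^2}{2^{10}KN}\ge\frac{e^{-304\ell T/n}}{2^{13}nT}.$$

The inequality $T\le ne^{\ell T/n}$ completes the proof. ■

## IV. COMPARISON WITH EXISTING METHODS

In this section $\Omega=\mathbb R^n$ and $\Lambda:=LR/\varepsilon\ge1$. Let $T_Q(n,\Lambda)$ be the least number of rounds within which some $Q$-method examines a point with $\|G(v)\|\le\varepsilon$, for every $G\in\mathcal G(L,R)$. Let $T_{\rm df}(n,\Lambda)$ be the same quantity for deterministic methods that receive only one value of $G$ per round. Clearly $T_Q\le T_{\rm df}$. The following upper bounds come from known methods.

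**Lemma 11:** $T_{\rm df}(n,\Lambda)\le\min\{7\Lambda,\ 5n\ln(12\Lambda)\}$.

*Proof:* For a monotone $L$-Lipschitz operator, the fast extragradient method of Lee and Kim [4] satisfies $\|G(v^{(k)})\|\le2LR/k$ and uses two evaluations per iteration. Taking $k=\lceil2\Lambda\rceil$ requires at most $4\Lambda+3\le7\Lambda$ evaluations.

For the second bound, we use the center-of-gravity method with the separating hyperplane of [2]. Start from $2R\mathbb B$, and let $v^*\in R\mathbb B$ be a zero. Let $v$ be the centroid of the current set, and stop if $\|G(v)\|\le\varepsilon$. Otherwise put $w=v-G(v)/(2L)$. Assumptions (*A*1) and (*A*2) give $0<\|G(w)\|\le\frac32\|G(v)\|$ and

$$\langle G(w),v-v^*\rangle\ge\langle G(w),v-w\rangle\ge\frac{\|G(v)\|^2}{4L}\ge\frac\varepsilon{6L}\|G(w)\|.$$

Intersect the current set with $\{y:\langle G(w),y-v\rangle\le0\}$. This keeps the ball of radius $\varepsilon/(6L)$ about $v^*$.

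By Grünbaum's theorem [23], a cut through the centroid leaves at most the fraction $1-1/e$ of the volume. The number $k$ of cuts therefore satisfies $(1-1/e)^k\ge(12\Lambda)^{-n}$. It follows that $2k+1\le5n\ln(12\Lambda)$. ■

**Corollary 12:** If $n\ge48\ell$, then

$$T_Q(n,\Lambda)\ge\max\left\{\min\Big\{\frac\Lambda4,\frac n{128\ell}\Big\},\ \frac n{305\ell}\ln\frac\Lambda{2^{13}n^2}\right\}. \tag{20}$$

Consequently, the ratio $T_{\rm df}/T_Q$ obeys the bounds of Table 1, with absolute constants.

*Proof:* Apply Theorems 7 and 10 with $T=T_Q(n,\Lambda)$ to obtain (20), and compare with Lemma 11. In the middle row of the table, $\ln(12\Lambda)=O(\ln n)$. In the last row, $\ln(\Lambda/(2^{13}n^2))\ge\frac12\ln\Lambda$. ■

**TABLE 1.** Upper bounds on the worst-case speedup of deterministic methods from derivatives and $Q$ points per round.

| Accuracy | $T_{\rm df}/T_Q$ |
|---|---|
| $\Lambda\le n/(32\ell)$ | at most $28$ |
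| $n/(32\ell)<\Lambda<2^{26}n^4$ | $O(\ell\ln n)$ |
| $\Lambda\ge2^{26}n^4$ | $O(\ell)$ |

Some dependence on $\ln Q$ is unavoidable. With $Q\ge(3\Lambda)^n$, one round suffices to examine an $(\varepsilon/L)$-net of $R\mathbb B$.

### A. CONVEX MINIMIZATION

Let $\mathcal F$ be the class of differentiable convex 1-Lipschitz functions on $\mathbb R^n$ that have a minimizer in $\mathbb B$.

**Theorem 13:** Fix a $Q$-method for minimization. In each case below there is $F\in\mathcal F$ such that the stated inequality holds at every point $v$ of the first $T$ rounds.

(a) If $2\le T\le n/(24\ell)$, then $\nabla F$ can be taken $L_F$-Lipschitz with $L_F=2^{10}T^{3/2}$, and

$$F(v)-\min F\ge\frac1{256\sqrt T}=\frac{L_F}{2^{18}T^2}.$$

(b) If $n\ge48\ell$ and $T\ge1$, then

$$F(v)-\min F\ge\frac{e^{-152\ell T/n}}{16\sqrt n}.$$

*Proof:* For (a), apply Lemma 9 with $K=1$ and $m=N=T$, so that $\Gamma=1/(32\sqrt T)$. For (b), apply it with the parameters that give (19). ■

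Part (a) shows that both the subgradient rate $T^{-1/2}$ and the accelerated gradient rate $T^{-2}$ remain optimal among deterministic parallel methods for up to $n/(24\ell)$ rounds.

**Remark 14:** Part (b) also applies to the class studied in [10], namely convex functions from the cube $[-1,1]^n$ to $[0,1]$. The construction gives $-2\le\min F\le0$, so $(F+2)/(2\sqrt n)$ belongs to that class. For $n\ge48\ell$, a deterministic method therefore needs at least

$$\frac n{152\ell}\ln\frac1{32n\varepsilon}$$

rounds to examine an $\varepsilon$-minimizer. For deterministic methods and $\varepsilon\le(32n)^{-2}$, this replaces the exponent $1/3$ in Nemirovski's bound by the optimal exponent $1$.

**Remark 15:** Determinism is essential in Theorem 13(a). By [13, Theorem 4], a randomized method finds an $\varepsilon$-minimizer of any $F\in\mathcal F$, with high probability, in $\widetilde O(n^{1/3}\varepsilon^{-2/3})$ rounds and $\widetilde O(n^{4/3}\varepsilon^{-8/3})$ queries.

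Take $Q$ polynomial in $n$, $T=\lfloor n/(24\ell)\rfloor$ and $\varepsilon=1/(512\sqrt T)$. The randomized method then needs $\widetilde O(n^{2/3})$ rounds, whereas every deterministic method needs at least of order $n/\ln n$. Randomization thus gives a polynomial advantage in parallel convex minimization.

## V. CONCLUSION

For unconstrained monotone Lipschitz equations, Jacobians and polynomially many evaluations per round reduce the worst-case number of rounds of deterministic methods by at most a factor $O(\ln^2n)$. When $LR/\varepsilon\le n/(32\ell)$, they reduce it by at most a constant factor. This supports the choice made in [1] to do without the Jacobian, although it does not show that the particular algorithm of [1] is optimal. The same approach determines the deterministic parallel complexity of Lipschitz convex minimization up to logarithmic factors.

The hard problem depends on the method and on the horizon, so the results do not conflict with local superlinear convergence on a fixed regular problem. They give no lower bound for randomized methods, and the matching upper bounds are claimed only for $\Omega=\mathbb R^n$. The exact logarithmic factors in the last two rows of Table 1 are not determined here.

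## REFERENCES

[1] A. B. Abubakar, K. Muangchoo, A. H. Ibrahim, A. B. Muhammad, L. O. Jolaoso, and K. O. Aremu, "A new three-term Hestenes-Stiefel type method for nonlinear monotone operator equations and image restoration," *IEEE Access*, vol. 9, 2021, doi: 10.1109/ACCESS.2021.3053141.

[2] M. V. Solodov and B. F. Svaiter, "A globally convergent inexact Newton method for systems of monotone equations," in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*. Springer, 1998, pp. 355–369.

[3] T. Yoon and E. K. Ryu, "Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm," in *Proc. ICML*, 2021.

[4] S. Lee and D. Kim, "Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems," in *Proc. NeurIPS*, 2021.

[5] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *J. Complexity*, vol. 8, no. 2, pp. 153–175, 1992.

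[6] R. D. C. Monteiro and B. F. Svaiter, "Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems," *SIAM J. Optim.*, vol. 22, no. 3, pp. 914–935, 2012.

[7] R. Jiang and A. Mokhtari, "Online learning guided quasi-Newton methods with global non-asymptotic convergence," 2024, arXiv:2410.02626.

[8] R. Jiang and T. Yoon, "Anchored extra-proximal methods: Optimal higher-order methods for monotone inclusion problems," 2026, arXiv:2609.30212.

[9] H. Zhang, W. Wu, C. Zhang, C. Fang, H. Li, and Z. Lin, "Matching higher-order oracle complexity for smooth monotone variational inequalities," 2026, arXiv:2609.13462.

[10] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *J. Complexity*, vol. 10, no. 4, pp. 451–463, 1994.

[11] E. Balkanski and Y. Singer, "Parallelization does not accelerate convex optimization: Adaptivity lower bounds for non-smooth convex minimization," 2018, arXiv:1808.03880.

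[12] J. Diakonikolas and C. Guzmán, "Lower bounds for parallel and randomized convex optimization," 2018, arXiv:1811.01903.

[13] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, "Complexity of highly parallel non-smooth convex optimization," in *Proc. NeurIPS*, 2019, arXiv:1906.10655.

[14] J. C. Duchi, P. L. Bartlett, and M. J. Wainwright, "Randomized smoothing for stochastic optimization," *SIAM J. Optim.*, vol. 22, no. 2, pp. 674–701, 2012.

[15] D. Chakrabarty, A. Graur, H. Jiang, and A. Sidford, "Improved lower bounds for submodular function minimization," in *Proc. IEEE FOCS*, 2022.

[16] "Optimal oracle complexity of superfast convex methods," 2026, arXiv:2612.25554.

[17] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NIPS*, 2016.

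[19] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, vol. 31, no. 1, pp. 1–14, 2015.

[20] I. Bárány and Z. Füredi, "Computing the volume is difficult," *Discrete Comput. Geom.*, vol. 2, pp. 319–326, 1987.

[21] P.-L. Lions and B. Mercier, "Splitting algorithms for the sum of two nonlinear operators," *SIAM J. Numer. Anal.*, vol. 16, no. 6, pp. 964–979, 1979.

[22] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017, chs. 12 and 16.

[23] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific J. Math.*, vol. 10, pp. 1257–1261, 1960.
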